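# The Price of Robustness with Multiplicative Cost Coefficients: A Dimension-Free Bound for Two Nonnegative Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a cost depends on $k$ uncertain vectors and is continuous, nondecreasing, and quasi-concave in each vector separately. Routing costs built from products of nonnegative factors have this form, even when arcs share factors and routes are chosen after the data are seen. We ask how large an uncertainty set must be for its worst-case cost to bound the realized cost with probability $1-\varepsilon$, when the errors are independent, have mean zero, and lie in $[-1,1]$.

For two factors, a ball of radius $O(\sqrt{\ln(1/\varepsilon)})$ suffices in every dimension. So do budgets $O(\sqrt{n\ln(1/\varepsilon)})$ for factors with $n$ entries. Up to a large absolute constant, these are the classical bounds for linear costs. For every fixed $k\ge2$ and $\varepsilon\ge e^{-n}$, the smallest budget that always suffices is $\Theta(n^{1-1/k}\ln^{1/k}(1/\varepsilon))$, so the classical order fails from three factors on. It is restored for every fixed $k$ when the errors are symmetric.

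**Keywords:** robust optimization; budgeted uncertainty; probabilistic guarantee; biconvex sets; hazardous materials transportation

## 1 Introduction

Let $\Omega$ be the set of incidence vectors of the origin–destination paths in a directed graph. Kwon, Lee and Berglund [12] study the problem

$$\min_{x\in\Omega}\ \max_{u\in U,\,v\in V}\ \sum_e (p_e+q_eu_e)(c_e+d_ev_e)\,x_e, \tag{1}$$

where the data are nonnegative and

$$U=\Big\{u\in[0,1]^n:\sum_e u_e\le\Gamma_u\Big\},\qquad V=\Big\{v\in[0,1]^n:\sum_e v_e\le\Gamma_v\Big\}.$$

In their application the two factors are the probability and the consequence of an accident. They solve (1) in polynomial time for integer budgets and examine the tail of the realized cost by simulation. Their case for the model is that each budget can be set from its own data source. They leave open how to set it, and what protection results.

For a single factor the answer is classical. Let the cost be linear in $n$ independent errors with mean zero and values in $[-1,1]$. The worst case over a ball of radius $r$, intersected with the box, is exceeded with probability at most $\exp(-r^2/2)$. The worst case under a budget $\Gamma$ is exceeded with probability at most $\exp(-\Gamma^2/2n)$. These bounds are due to Ben-Tal and Nemirovski [3] and Bertsimas and Sim [7]; see [2] for errors that are not symmetric. They justify uncertainty sets far too small to contain a typical error vector.

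Bertsimas, Gupta and Kallus [6] and Bertsimas, den Hertog and Pauphilet [5] extend such guarantees to costs that are jointly concave in the uncertainty. The errors that exceed the worst-case cost then form a convex set, which a hyperplane separates from the uncertainty set. With a product of factors this set is only biconvex [1], and no such hyperplane need exist.

We show that, for nondecreasing costs, the classical orders survive for two factors and fail for three. The table gives the radius and the budget per factor needed to protect every continuous, nondecreasing cost that is quasi-concave in each factor. The errors are as above, each factor has $n$ entries, $k$ is fixed, and $L=\ln(1/\varepsilon)\le n$.

| Setting | Radius | Budget |
|---|---|---|
| Two factors | $\Theta(\sqrt L)$ | $\Theta(\sqrt{nL})$ |
| $k\ge3$ factors | $\Theta(n^{1/2-1/k}L^{1/k})$ | $\Theta(n^{1-1/k}L^{1/k})$ |
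| $k$ factors, symmetric errors | $O(\sqrt L)$ | $O(\sqrt{nL})$ |

Section 2 states the main theorem and reduces it to a geometric statement. Sections 3 and 4 prove that statement. Section 5 compares it with earlier methods and gives the matching lower bounds. Section 6 applies it to hazardous materials routing with shared factors and recourse.

## 2 The Robust Problem

The $N$ uncertain entries are divided into $k\ge2$ blocks, one for each factor, of sizes $n_1,\dots,n_k$. The error vector $\xi$ takes values in a box

$$\mathcal B=\prod_{i=1}^N[-b_i,1],\qquad 0\le b_i\le1 .$$

The lower limits $b_i$ can be used to keep the factors nonnegative. Unless stated otherwise, **all coordinates of $\xi$ are independent and have mean zero**. We call the errors *symmetric* if each $\xi_i$ has the same law as $-\xi_i$.

A cost $f:\mathcal B\to\mathbb R$ is *admissible* if it is continuous, nondecreasing in every coordinate, and quasi-concave in each block when the other blocks are fixed. Its worst-case values over a ball and over a product of budgeted sets are

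$$f^{E}(r)=\max\{f(z):z\in[0,1]^N,\ \|z\|\le r\},$$

$$f^{B}(\Gamma_1,\dots,\Gamma_k)=\max\Big\{f(z):z\in[0,1]^N,\ \sum_{i\in\text{block }\nu}z_i\le\Gamma_\nu\ \ \forall\nu\Big\}.$$

Here $\|\cdot\|$ is the Euclidean norm.

**Theorem 1.** *There is an absolute constant $C$ such that, for every admissible $f$ and every $r\ge0$,*

$$\Pr\big[f(\xi)>f^E(r)\big]\le\exp\Big(-N\Big(\frac{r^2}{CN}\Big)^{k/2}\Big). \tag{2}$$

*For $k=2$ the bound is $\exp(-r^2/C)$. If the errors are symmetric, the probability is at most $\exp(-r^2/C^k)$ for every $k$. The same bounds hold for $\Pr[f(\xi)>f^B(\Gamma_1,\dots,\Gamma_k)]$ with $r=\min_\nu\Gamma_\nu/\sqrt{n_\nu}$.*

A subset $A$ of a box is *increasing* if it contains every point of the box that dominates one of its points. It is *separately convex* if every section obtained by fixing all blocks but one is convex.

**Theorem 2.** *Let $A\subseteq\mathcal B$ be closed, increasing and separately convex, with $\Pr[\xi\in A]\ge e^{-s}$ for some $s>0$. Then $A$ contains a point $z$ with*

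$$\|z\|^2\le C\,N^{1-2/k}s^{2/k},$$

*where $C$ is an absolute constant. If the errors are symmetric, $A$ contains a point with $\|z\|^2\le C^ks$.*

*Proof of Theorem 1 from Theorem 2.* For $\delta>0$, the set $A=\{f\ge f^E(r)+\delta\}$ is closed, increasing and separately convex. It has no point of norm at most $r$, because the positive part of such a point would also lie in $A$. Hence $\Pr[\xi\in A]\ge e^{-s}$ forces $r^2<CN^{1-2/k}s^{2/k}$, and $r^2<C^ks$ in the symmetric case. Solving for $s$ and letting $\delta\downarrow0$ gives the bounds for $f^E$. By the Cauchy–Schwarz inequality, $f^B\ge f^E(r)$ for the stated $r$. □

The proof of Theorem 2 removes the randomness in rounds. Each round roughly halves the range of every error and multiplies $-\ln\Pr[A]$ by at most two per block. Squared distances thus shrink by $4$ while the logarithm grows by $2^k$. The two rates balance exactly when $k=2$.

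We use Harris's inequality [9] several times. It states that two bounded functions of independent variables are nonnegatively correlated if, in each variable, they are monotone in the same direction.

## 3 A Replacement Approach

In this section we replace Bernoulli variables by products of smoother variables with the same means. The replacement raises the probability of an increasing convex set to at most a constant power.

Put $\alpha=1/32$. Call a random variable $Y\in[0,1]$ *regular* if

$$\mathbb EY\le1-\alpha,\qquad \Pr[Y=1]\ge\alpha,\qquad \mathbb E[1/Y]\le1/\alpha .$$

The last condition gives $\Pr[Y<x]\le x/\alpha$.

**Lemma 1.** *There is an absolute constant $t\ge1$ with the following property. Let $Y$ be regular with mean $\mu$, and let $\psi(a)=-\ln(\mu+(1-\mu)e^{-a})$. For every nonincreasing $\theta:[0,1]\to[0,\infty]$,*

$$\mathbb E\exp\Big(-t\int_Y^1\theta(x)\,dx\Big)\ge\exp\Big(-t\int_0^1\psi(\theta(x))\,dx\Big). \tag{3}$$

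*Proof.* Let $\alpha_1=\alpha/8$, $x_0=\alpha\alpha_1/2$ and $\Psi=\int_0^1\psi(\theta)$. The function $\psi$ is increasing, $\psi(0)=0$, and $\psi'\ge\alpha_1$ on $[0,2]$. Hoeffding's lemma [10] gives $\psi(a)\ge(1-\mu)a-a^2/8$. Each requirement below that $t$ be large depends only on $\alpha$.

If $t\Psi\ge\ln(1/\alpha)$, the event $Y=1$ already gives (3). Assume therefore that $t\Psi<\ln(1/\alpha)$, and put $\tau=\theta(x_0)$. Since $\Psi\ge x_0\alpha_1\min(\tau,1)$, we have $\tau<1$ for large $t$. Define

$$\theta_1=\min(\theta,\tau),\quad\theta_2=(\theta-\tau)^+,\quad M=\int_0^1\theta_1,\quad\kappa=\int_0^1\min(\theta_2,1),$$

and let $T_a(y)=\int_y^1\theta_a$ for $a=1,2$. Then $M\ge x_0\tau$, $\kappa\le x_0$, and

$$\Psi\ge\int_0^1\psi(\theta_1)+\alpha_1\kappa. \tag{4}$$

Both $T_1$ and $T_2$ are nonincreasing. By Harris's inequality, the left side of (3) is at least $\mathbb Ee^{-tT_1(Y)}\cdot\mathbb Ee^{-tT_2(Y)}$. We bound the two factors separately.

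*First factor.* Since $\theta_1$ is nonincreasing and $\Pr[Y\le x]$ is nondecreasing,

$$\mathbb ET_1(Y)=\int_0^1\theta_1(x)\Pr[Y\le x]\,dx\le(1-\mu)M .$$

Put $v=t(1-\mu)M$. As $\Psi\ge\alpha_1M$, we have $v\le v_0:=\ln(1/\alpha)/\alpha_1$. Split off mass $\alpha$ at $Y=1$, where $T_1$ vanishes, and apply Jensen's inequality to the rest:

$$\mathbb Ee^{-tT_1(Y)}\ge\alpha+(1-\alpha)e^{-v/(1-\alpha)}=e^{-v+\Lambda(v)}.$$

Here $\Lambda(v)=\ln\big(\alpha e^v+(1-\alpha)e^{-\alpha v/(1-\alpha)}\big)$. We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''>0$, so $\Lambda(v)\ge\alpha_2v^2$ on $[0,v_0]$ for an absolute $\alpha_2>0$. On the other hand $\tau\le M/x_0\le v/(t\alpha x_0)$, so

$$t\int_0^1\psi(\theta_1)\ge v-\frac{t\tau^2}8\ge v-\frac{v^2}{8t\alpha^2x_0^2}.$$

For large $t$, the first factor is therefore at least $\exp(-t\int_0^1\psi(\theta_1))$.

*Second factor.* By monotonicity, $\theta_2\le1$ on $(\kappa,1]$ and $\theta_2=0$ on $[x_0,1]$. Thus $T_2(Y)\le\kappa\,\mathbf 1[Y<x_0]$ whenever $Y\ge\kappa$. The inequalities of Harris and Jensen give

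$$\mathbb Ee^{-tT_2(Y)}\ge\Pr[Y\ge\kappa]\,e^{-t\kappa\Pr[Y<x_0]}\ge\Big(1-\frac\kappa\alpha\Big)e^{-t\kappa\alpha_1/2}\ge e^{-2\kappa/\alpha-t\kappa\alpha_1/2}.$$

For large $t$ this is at least $e^{-t\alpha_1\kappa}$. Multiplying the two bounds and using (4) proves (3). □

We fix this $t$ from now on. The next proof uses the induction on dimension familiar from the Prékopa–Leindler inequality and from [15, 16].

**Lemma 2.** *Let $Y_1,\dots,Y_d$ be independent and regular, and let $X_1,\dots,X_d$ be independent Bernoulli variables with the same means. Every compact, convex, increasing $K\subseteq[0,1]^d$ satisfies $\Pr[Y\in K]\ge\Pr[X\in K]^t$.*

*Proof.* We prove a stronger statement. For finitely many such sets $K_\omega$ and positive weights $\lambda_\omega$ with sum one,

$$\Pr\Big[Y\in\sum_\omega\lambda_\omega K_\omega\Big]\ge\prod_\omega\Pr[X\in K_\omega]^{t\lambda_\omega}. \tag{5}$$

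The case $d=0$ is trivial, and we may assume that the right side is positive.

Let $K_\omega^0\subseteq K_\omega^1$ be the sections of $K_\omega$ at last coordinate $0$ and $1$. Write their probabilities under $(X_1,\dots,X_{d-1})$ as $\beta_\omega e^{-\theta_\omega}$ and $\beta_\omega$, with $\theta_\omega\in[0,\infty]$. Then $\Pr[X\in K_\omega]=\beta_\omega e^{-\psi(\theta_\omega)}$, where $\psi$ is formed with $\mu=\mathbb EY_d$.

Divide $[0,1]$ into consecutive intervals of lengths $\lambda_\omega$, in order of decreasing $\theta_\omega$. Let $\theta$ equal $\theta_\omega$ on interval $\omega$. Given $y\in[0,1]$, let $y_\omega$ be the fraction of interval $\omega$ lying in $[0,y]$, so that $\sum_\omega\lambda_\omega y_\omega=y$. By convexity, the section of $\sum_\omega\lambda_\omega K_\omega$ at last coordinate $y$ contains

$$\sum_\omega\lambda_\omega\big(y_\omega K_\omega^1+(1-y_\omega)K_\omega^0\big),$$

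with terms of weight zero omitted. By induction, this section has probability at least

$$\prod_\omega\beta_\omega^{t\lambda_\omega}\cdot\exp\Big(-t\int_y^1\theta\Big).$$

Averaging over $y=Y_d$ and applying Lemma 1 gives (5). □

We now construct the replacement variables. Let $\sigma(x)=0$ for $x\le0$, $\sigma(x)=\frac12(2x)^{2/3}$ for $0\le x\le\frac12$, and $\sigma(x)=1-\sigma(1-x)$ for $x\ge\frac12$. The exponent $2/3$ makes both of the following integrals finite:

$$\int_0^1\sigma'(x)^2dx=\frac43,\qquad\int_0^1\frac{dx}{\sigma(x)}\le4 .$$

For a *depth* $J$ and $1\le l\le J$, put

$$\eta_l=2^{l-J-1},\qquad\sigma_l(u)=\sigma\Big(\frac12+\frac{u-1/2}{\eta_l}\Big).$$

Let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. Each $\sigma_l(U_l)$ has mean $1/2$ and takes each of the values $0$ and $1$ with probability $(1-\eta_l)/2$. For $\mu\in(0,1)$ we define a variable

$$Y=y^0+h\prod_{l=1}^J\varphi_l(U_l) \tag{6}$$

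with values in $[0,1]$ and mean $\mu$, as follows.

**Case 1: $\mu\le3/4$.** Write $\mu=2^{-(J-2)}m^2$ with an integer $J\ge2$ and $m\in(1/\sqrt2,1]$. Take $y^0=0$ and $h=1$. Let $\varphi_l=\sigma_l$ for $l\le J-2$, and $\varphi_l=2m-1+2(1-m)\sigma_l$ for $l=J-1,J$.

**Case 2: $\mu>3/4$.** Write $1-\mu=|h|2^{-J}$ with an integer $J\ge1$ and $h\in[-\frac12,-\frac14)$. Take $y^0=1$ and $\varphi_l=\sigma_l$ for all $l$.

In both cases $\varphi_l:[0,1]\to[0,1]$ is nondecreasing and absolutely continuous, and

$$\varphi_l(u)+\varphi_l(1-u)=2m_l,\qquad\int_0^1\varphi_l'(u)^2du\le3\cdot2^{J-l}. \tag{7}$$

The means $m_l$ lie in $[\frac12,1]$, and all but at most two equal $\frac12$. Hence a product of $j$ of them is at most $4\cdot2^{-j}$.

**Lemma 3.** *Let the $X_i$ be independent Bernoulli variables with means $\mu_i\in(0,1)$, and let the $Y_i$ be independent variables of the form (6) with the same means. Every closed, increasing, separately convex $A\subseteq[0,1]^N$ satisfies $\Pr[Y\in A]\ge\Pr[X\in A]^{t^k}$.*

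*Proof.* We first show that each variable (6) equals $y^0$ outside an event $E$ and is regular conditionally on $E$.

In Case 1, let $E$ be the event that $\varphi_l(U_l)>0$ for all $l\le J-2$. Since $\sum_{l\le J-2}\eta_l\le\frac14$,

$$\Pr[Y=1\mid E]\ge\frac38\cdot\frac14\prod_{l\le J-2}\frac{1-\eta_l}{1+\eta_l}\ge\frac3{64},$$

$$\mathbb E[1/Y\mid E]\le\frac1{(\sqrt2-1)^2}\prod_{l\le J-2}\frac{1+7\eta_l}{1+\eta_l}\le6e^{3/2}<32 .$$

Also $\mathbb E[Y\mid E]=m^2/\prod_{l\le J-2}(1+\eta_l)$. This is at most $3/4$ if $J=2$ and at most $8/9$ otherwise.

In Case 2, let $E$ be the event that $\varphi_l(U_l)>0$ for all $l<J$. Then $\Pr[Y=1\mid E]=\frac14$, $Y\ge\frac12$, and

$$1-\mathbb E[Y\mid E]=\frac{|h|}{2\prod_{l<J}(1+\eta_l)}\ge\frac{e^{-1/2}}8>\alpha .$$

We may generate $X_i$ with the same event $E_i$. Outside $E_i$ it equals $y_i^0$, and on $E_i$ it is Bernoulli with mean $\mathbb E[Y_i\mid E_i]$.

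Now replace $X$ by $Y$ one block at a time. Condition on the other blocks and on which events $E_i$ of the current block occur. Lemma 2 applies to the resulting section of $A$. Since $x\mapsto x^t$ is convex, Jensen's inequality removes the conditioning. Each replacement thus leaves at least the $t$-th power of the previous probability. □

## 4 A Pairing Approach

We eliminate the variables $U_l$ level by level. At each level we average two nearly opposite values, both of which leave $A$ with large probability. The next lemma finds them by the entropy method for couplings of Marton [14] and Talagrand [17].

**Lemma 4.** *Let $g:[0,1]^d\to[0,1]$ be measurable with $\int g=e^{-S}>0$. Let $\varphi_1,\dots,\varphi_d$ be absolutely continuous, with $\varphi_i(u)+\varphi_i(1-u)=2m_i$ and $\int_0^1\varphi_i'^2\le I_i$, where $I_i>0$. Then there are $u,u'\in[0,1]^d$ such that*

$$-\ln\big(g(u)g(u')\big)+\sum_i\frac{\delta_i^2}{2I_i}\le2S,\qquad\text{where }\ \delta_i=\varphi_i(u_i)+\varphi_i(u_i')-2m_i. \tag{8}$$

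*Proof.* Let $Q$ have density $e^Sg$. Its relative entropy with respect to the uniform law is $D=S+\mathbb E_Q\ln g\le S$.

Let $V$ be uniform on $[0,1]^d$. Define $T(V)$ with law $Q$ coordinate by coordinate: $T_i=G_i^{-1}(V_i)$, where $G_i$ is the conditional distribution function under $Q$ given $T_1,\dots,T_{i-1}$. Let $D_i$ be the relative entropy of this conditional law with respect to the uniform law, and let $a_i=\sup_x|G_i(x)-x|$. Both depend only on $V_1,\dots,V_{i-1}$. The chain rule gives $\sum_i\mathbb ED_i=D$, and Pinsker's inequality gives $2a_i^2\le D_i$.

Since $G_i(T_i)=V_i$, we have $|T_i-V_i|\le a_i$. By the Cauchy–Schwarz inequality,

$$\big(\varphi_i(T_i)-\varphi_i(V_i)\big)^2\le a_i\int_{|x-V_i|\le a_i}\varphi_i'(x)^2dx .$$

The average of the right side over $V_i$ is at most $2a_i^2I_i\le D_iI_i$.

Take $u=T(V)$ and $u'=T(\mathbf 1-V)$. Then

$$\delta_i=\big(\varphi_i(u_i)-\varphi_i(V_i)\big)+\big(\varphi_i(u_i')-\varphi_i(1-V_i)\big),$$

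so $\mathbb E\delta_i^2\le4I_i\,\mathbb ED_i$. The left side of (8) has expectation at most $2(S-D)+2D=2S$. Some outcome therefore satisfies (8). □

**Lemma 5.** *Let $A$ and $Y$ be as in Lemma 3, let $J_i$ be the depth of $Y_i$, and suppose that $\Pr[Y\in A]\ge e^{-s'}$. For every integer $R\ge0$ there is $x\in A$ with*

$$\|x-\mu\|^2\le C_0\Big(2^{(k-2)R}s'+4^{-R}\,|\{i:J_i>R\}|\Big),\qquad C_0=192e^{30}. \tag{9}$$

*Proof.* We modify the random vector $Y$ in $R$ rounds, and write $S=-\ln\Pr[Y\in A]$ for the current vector. After round $j$, each coordinate is either a constant or *active*. An active coordinate has the form

$$Y_i=y_i^0+h_i\prod_{l\le j}\Big(m_{il}+\frac{\delta_{il}}2\Big)\prod_{j<l\le J_i}\varphi_{il}(U_{il}), \tag{10}$$

where the $\delta_{il}$ are numbers already chosen.

**Step 0.** Declare all coordinates active. Perform Steps 1 and 2 for $j=1,\dots,R$.

**Step 1.** Treat the blocks in turn. Let $Y(u)$ be the current vector with $U_{ij}$ set to $u_i$ for each active coordinate $i$ of the block. Apply Lemma 4 to $g(u)=\Pr[Y(u)\in A]$ and the functions $\varphi_{ij}$, with $I_i=3\cdot2^{J_i-j}$. This gives $u$, $u'$ and numbers $\delta_{ij}$. Replace $Y$ by $\frac12(Y(u)+Y(u'))$, using the same remaining random variables in both terms. The coordinates just treated now have the form (10).

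The vectors $Y(u)$ and $Y(u')$ agree outside the block, so their average lies in $A$ whenever both do. Both events are nondecreasing in each remaining $U_{il}$ with $h_i>0$, and nonincreasing in each with $h_i<0$. By Harris's inequality they hold together with probability at least $g(u)g(u')$. Hence

$$S_{\rm new}\le2S-\sum_{i\text{ active in the block}}\frac{\delta_{ij}^2}{6\cdot2^{J_i-j}}. \tag{11}$$

**Step 2.** Consider in turn each active coordinate with $\sum_{l\le j}|\delta_{il}|\ge14$. Put $Z_i=\prod_{l>j}\varphi_{il}(U_{il})$ and $w_i=\mathbb EZ_i$. Since $e^{Z_i}\le1+2Z_i$, we have $\mathbb Ee^{Z_i-2w_i}\le1$. Some value of $(U_{il})_{l>j}$ therefore gives $A$ conditional probability at least $e^{-S+Z_i-2w_i}$. Fix that value and call the coordinate *frozen*. Then

$$S_{\rm new}\le S-(Z_i-2w_i). \tag{12}$$

Call every other active coordinate with $J_i=j$ *finished*. Frozen and finished coordinates are constants and cease to be active.

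**Step 3.** After round $R$, the value $S$ is finite. Choose a realization $x$ of the final vector that lies in $A$.

It remains to bound $\|x-\mu\|$. Let $\tau_i\le R$ be the number of rounds in which coordinate $i$ took part, and define its charge

$$\chi_i=\sum_{l\le\tau_i}2^{-kl}\frac{\delta_{il}^2}{6\cdot2^{J_i-l}}+2^{-k\tau_i}(Z_i-2w_i)\,\mathbf 1[i\text{ is frozen}].$$

Let $S_j$ be the value of $S$ after round $j$. By (11) and (12), $2^{-k(j-1)}S_{j-1}-2^{-kj}S_j$ is at least the sum of the terms charged in round $j$. Since $S_0\le s'$ and $S_R\ge0$,

$$\sum_i\chi_i\le s'. \tag{13}$$

Fix a coordinate and drop the index $i$. Put $\Delta=\sum_{l\le\tau}|\delta_l|$. By (7), $\varphi_l$ takes values in $[2m_l-1,1]$, so $|\delta_l|\le1$. The freezing rule then gives $\Delta\le15$. The Cauchy–Schwarz inequality gives $\Delta^2\le2\sum_{l\le\tau}2^{\tau-l}\delta_l^2$. As $k\ge2$, we have $2^{-kl}\ge2^{-k\tau}4^{\tau-l}$, and so

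$$\sum_{l\le\tau}2^{-kl}\frac{\delta_l^2}{6\cdot2^{J-l}}\ge2^{-k\tau}\,2^{\tau-J}\,\frac{\Delta^2}{12}. \tag{14}$$

For every coordinate, let $Z$ be the realized value of $\prod_{l>\tau}\varphi_l(U_l)$, and let $w=\prod_{l>\tau}m_l\le4\cdot2^{\tau-J}$. Put $H=\prod_{l\le\tau}(1+\delta_l/(2m_l))$. Then $0\le H\le e^{15}$ and $|H-1|\le e^\Delta-1\le e^{15}\Delta$. From (6) and (10),

$$(x-\mu)^2=\Big(h\prod_{l\le\tau}m_l\Big)^2(HZ-w)^2\le16\cdot4^{-\tau}(HZ-w)^2. \tag{15}$$

There are three cases.

- *The coordinate is finished.* Here $\tau=J$ and $Z=w=1$. Thus $(HZ-w)^2\le e^{30}\Delta^2$, while (14) gives $\chi\ge2^{-k\tau}\Delta^2/12$.
- *The coordinate is frozen.* Here $\Delta^2/12\ge16$, so the right side of (14) is at least $2^{-k\tau}\cdot4w$. Thus $\chi\ge2^{-k\tau}(Z+2w)$, while $(HZ-w)^2\le e^{30}(Z+w)$.
- *The coordinate is still active.* Here $\tau=R<J$, $\chi\ge0$, and $(HZ-w)^2\le e^{30}$.

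In the first two cases, (15) gives $(x-\mu)^2\le C_02^{(k-2)R}\chi$. In the third it gives $(x-\mu)^2\le C_04^{-R}$. All charges are nonnegative, so summing and using (13) proves (9). □

*Proof of Theorem 2.* Every mean-zero law is a mixture of mean-zero laws on at most two points of its support [11]. A symmetric law is a mixture of symmetric ones. By averaging, we may choose such a law for each coordinate while keeping $\Pr[\xi\in A]\ge e^{-s}$.

Fix the constant coordinates at zero. Each other coordinate is $\xi_i=\ell_i(X_i-\mu_i)$, where $X_i$ is Bernoulli with mean $\mu_i\in(0,1)$ and $0<\ell_i\le2$. In the variables $X_i$, the set $A$ restricts to a closed, increasing, separately convex subset of the unit cube. A point $x$ of this subset corresponds to $z\in A$ with $\|z\|^2\le4\|x-\mu\|^2$. By Lemma 3, we may apply Lemma 5 with $s'=t^ks$.

If $s'\ge N$, any point $x$ of the subset satisfies $\|x-\mu\|^2\le N\le t^2N^{1-2/k}s^{2/k}$. Otherwise choose $R\ge0$ with $2^R\le(N/s')^{1/k}<2^{R+1}$. Then (9) gives

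$$\|x-\mu\|^2\le5C_0N^{1-2/k}(s')^{2/k}=5C_0t^2N^{1-2/k}s^{2/k}.$$

This proves the first claim with $C=20C_0t^2$.

For symmetric errors, every $\mu_i$ is $\frac12$ and every depth is $3$. Taking $R=3$ gives $\|z\|^2\le4C_08^{k-2}t^ks\le C^ks$. □

### 4.1 An Improvement for Symmetric Errors

The constant $C$ above is far too large for numerical use. For budgets and symmetric errors, a simpler pairing gives small constants. It also covers discrete budgets, whose worst case can be lower than that of continuous budgets when $f$ is concave.

**Theorem 3.** *Let $f$ be admissible, let the errors be symmetric, and let each block have at most $n$ entries. Let $f^D(\Gamma)$ be the maximum of $f$ over the 0–1 vectors with at most $\Gamma$ ones in each block. Then*

$$\Pr\big[f(\xi)>f^D(\Gamma)\big]\le2\exp\Big(-\frac{\Gamma^2}{2^kn}\Big).$$

*Proof.* The set $A=\{f>f^D(\Gamma)\}$ is increasing and separately convex. It has no point with at most $\Gamma$ nonzero entries in each block, since those entries could be raised to one. Put $\beta=e^{-\Gamma^2/2n}$, $\varepsilon_0=0$ and $\varepsilon_k=\beta+\sqrt{\varepsilon_{k-1}}$. We show by induction on $k$ that every Borel set with these properties has probability at most $\varepsilon_k$. For $k=0$ the set is empty.

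Condition on the absolute values of the errors in the first block. Their signs $\zeta$ may be taken uniform. Let $g(\zeta)$ be the conditional probability of $A$ given these signs.

Suppose that $\zeta$ and $\zeta'$ agree in at most $\Gamma$ places. The midpoint of the corresponding vectors has at most $\Gamma$ nonzero entries, so the section of $A$ at this midpoint has probability at most $\varepsilon_{k-1}$. That section contains the intersection of the sections at the two vectors. Harris's inequality therefore gives $g(\zeta)g(\zeta')\le\varepsilon_{k-1}$.

It follows that $F=\{g>\sqrt{\varepsilon_{k-1}}\}$ is at Hamming distance more than $\Gamma$ from $-F$. Two sets at this distance have probabilities whose product is at most $e^{-\Gamma^2/n}$ [16, Proposition 2.1.1]. Hence $\Pr[F]\le\beta$ and $\mathbb Eg\le\varepsilon_k$.

Finally, let $\gamma_k=\exp(-\Gamma^2/(2^kn))$. The theorem is trivial unless $\gamma_k\le\frac12$. In that case $\varepsilon_1=\gamma_1$, and inductively $\varepsilon_j\le\gamma_j^2+\sqrt2\,\gamma_j\le2\gamma_j$ for $2\le j\le k$. □

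## 5 Comparison with the Existing Approach

One special case of Theorem 1 follows from known results. For a fixed path in (1), the arc costs are independent. The linear bound applies to them with the single budget $\min(\Gamma_u,\Gamma_v)$, and the proof of [12, Lemma 4] transfers it to two integer budgets. This argument does not cover shared factors, recourse, or balls in the space of the factors.

Cheung, So and Wang [8] treat quadratically perturbed chance constraints by constructing safe convex approximations; see also [2]. Our question concerns instead the worst case of the original cost over the given set.

Latała and Łochowski [13] estimate moments of multilinear forms with nonnegative coefficients in positive variables with log-concave tails. Their estimates hold up to constant factors in the value of the form. In Theorem 1 the worst-case cost is not multiplied by any constant, and $f$ need not be a polynomial.

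The next theorem shows that the dependence on dimension in Theorem 1 is exact.

**Theorem 4.** *Fix $k\ge2$, let every block have $n$ entries, and let $0<L\le n$. The smallest radius that gives violation probability at most $e^{-L}$, for all admissible costs and all independent mean-zero errors, is $\Theta(n^{1/2-1/k}L^{1/k})$. The smallest such common budget is $\Theta(n^{1-1/k}L^{1/k})$. The constants depend only on $k$.*

*Proof.* The upper bounds follow from Theorem 1 with $N=kn$.

For the lower bounds, take $0<\rho\le1$. Let each error equal $\rho$ with probability $1/(1+\rho)$ and $-1$ otherwise. Writing $z^\nu_e$ for entry $e$ of block $\nu$, put

$$f(z)=-\sum_{e=1}^n\prod_{\nu=1}^k(\rho-z_e^\nu)^+ .$$

This cost is admissible on $[-1,1]^{kn}$. It is zero exactly when every $e$ has some $z_e^\nu\ge\rho$, and it is negative otherwise. Thus $f^E(r)<0$ if $r<\rho\sqrt n$, and $f^B(\Gamma,\dots,\Gamma)<0$ if $k\Gamma<\rho n$. On the other hand, the inequality $-\ln(1-x)\le x/(1-x)$ gives

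$$\Pr[f(\xi)=0]=\Big(1-\frac{\rho^k}{(1+\rho)^k}\Big)^n\ge e^{-n\rho^k}.$$

This exceeds $e^{-L}$ for every $\rho<(L/n)^{1/k}$. Hence $r\ge n^{1/2-1/k}L^{1/k}$ and $\Gamma\ge n^{1-1/k}L^{1/k}/k$ are necessary. □

### 5.1 Abstract Examples

The following examples show the role of the hypotheses. The limits are as $n\to\infty$ and follow from the central limit theorem.

*Three factors on one path.* Let $p=n^{-1/4}$ and $f=\sum_{e=1}^n(p+u_e)(p+v_e)(p+w_e)$, where each factor is Bernoulli with mean $p$. Then $f^E(r)\le n^{1/4}+\sqrt3\,r+r^2+r^3$. The realized cost is binomial, with mean $n^{1/4}$ and standard deviation asymptotic to $n^{1/8}$. Every fixed radius is thus violated with probability tending to $1/2$, even for this plain product cost.

*Factors of either sign.* Let $f=\sum_eu_ev_e$ with uniform $\pm1$ errors. This cost is not monotone. Here $f^E(r)\le r^2/2$, while $f(\xi)$ has mean zero and variance $n$. Again every fixed radius is violated with probability tending to $1/2$.

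*Dependent factors.* Let $f=\sum_e(1+u_e)(1+v_e)$, where $u$ has uniform $\pm1$ entries and $v=u$. The realized cost is $2n+2\sum_eu_e$, while $f^B(\Gamma,\Gamma)\le n+3\Gamma$. Even $\Gamma=n/4$ is violated with probability tending to one.

*Many symmetric factors.* Let $f=-\sum_e\prod_\nu(1-z_e^\nu)$ with uniform $\pm1$ errors. Then $f^B(\Gamma,\dots,\Gamma)\le-n+k\Gamma$, while $f(\xi)$ has mean $-n$ and variance $(2^k-1)n$. Any fixed violation level below $1/2$ needs $\Gamma$ of order at least $2^{k/2}\sqrt n/k$. The budget given by Theorem 3 at such a level is therefore optimal up to a factor $O(k)$.

## 6 An Application to Hazardous Materials Transportation

A planner first makes a decision $y$, such as a route, a list of permitted routes, or a set of treatment sites. The data are then revealed, and operations $x$ are chosen from a nonempty compact set $X(y)$ of nonnegative matrices. The resulting risk is

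$$f_y(u,v)=\min_{x\in X(y)}\ \sum_{a=1}^{n_u}\sum_{e=1}^{n_v}(p_a+q_au_a)(c_e+d_ev_e)\,x_{ae}, \tag{16}$$

where $p,q,c,d\ge0$.

Problem (1) is the case in which $X(y)$ is a single diagonal matrix. Off-diagonal entries allow one accident rate to affect a whole class of roads. They also allow an uncertain number of trucks to multiply an uncertain risk on each arc, in the spirit of Berglund and Kwon [4]. A larger set $X(y)$ allows rerouting once conditions are known.

**Corollary 1.** *Suppose that all errors $u_a$ and $v_e$ are independent, have mean zero, lie in $[-1,1]$, and leave both factors nonnegative. Let $0<\varepsilon<1$ and*

$$\Gamma_u\ge\sqrt{Cn_u\ln(1/\varepsilon)},\qquad\Gamma_v\ge\sqrt{Cn_v\ln(1/\varepsilon)}.$$

*For every decision $y$ fixed in advance, the realized risk exceeds $\max_{u\in U,v\in V}f_y(u,v)$ with probability at most $\varepsilon$. If the errors are also symmetric and $n_u,n_v\le n$, the budgets $\Gamma_u=\Gamma_v=2\sqrt{n\ln(2/\varepsilon)}$ suffice.*

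*Proof.* Let $\mathcal B$ be the part of $[-1,1]^{n_u+n_v}$ on which both factors are nonnegative. On $\mathcal B$, each sum in (16) is nondecreasing, affine in $u$, and affine in $v$. Their minimum over a compact set is therefore admissible. Apply Theorems 1 and 3. □

The corollary applies in particular to a robust optimal decision. Under the first rule, each budget depends only on the size of its own data source and on $\varepsilon$. The errors may be arbitrarily skewed, as one expects in data on rare accidents.

## 7 Conclusions

For admissible costs and independent, bounded, mean-zero errors, a second uncertain factor changes the classical radius and budget by only a constant factor. With three or more factors, the required sizes grow by a power of the dimension, which we have determined. For a fixed number of factors, symmetric errors remove this growth.

The results concern the protection given by the robust problem and do not provide an algorithm for solving it. The constant in Theorem 1 is very large, and its best value for two factors remains open.
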